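# Competitive Reuse of Constraint Jacobians in Inexact Sequential Quadratic Optimization with Convex Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many Jacobian-vector products are needed to solve, inexactly, a sequence of convex quadratic subproblems whose constraint Jacobians change arbitrarily and are available only through such products. Subproblems with stored matrices are assumed to be solved exactly. We compare a deterministic online method with every schedule of approximate Jacobians chosen with knowledge of the future. A schedule pays for the rank of each change it makes and for the worst-case number of iterations caused by its errors. Against schedules with errors at most $\eta$, the method with tolerance $\lambda\ge25\eta$ makes at most $(1-10\eta/\lambda)^{-1}$ rank-one updates per unit of rank paid by the schedule. At a fixed relative accuracy, a multilevel version uses at most $O(\log\nu/\log\log\nu)$ times the cost of the best schedule, where $\nu$ is the smaller dimension of the Jacobian. When subproblems may also contain explicit linear constraints, this ratio is optimal among randomized methods that always answer correctly. The upper bounds require only that each subproblem have a primal-dual solution.

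**Key words.** sequential quadratic optimization, inexact Jacobians, quasi-Newton updates, competitive analysis, matrix-vector complexity

**AMS subject classifications.** 65K05, 68W27, 90C20, 90C53, 90C55

## 1. Introduction

We present and analyze a method for solving a sequence of subproblems of the form

$$\text{(QP)}\qquad \min_d\ g^Td+\tfrac12d^THd+\sum_{i\in\mathcal E}|(c+Ad)_i|+\sum_{i\in\mathcal I}[(c+Ad)_i]^+ ,$$

where $H\succeq0$ and $A\in\mathbb R^{m\times n}$ is a constraint Jacobian. Curtis, Johnson, Robinson, and Wächter [5] proved that sequential quadratic optimization (SQO) remains globally convergent when such subproblems are solved inexactly. They expected savings in real-time optimal control, where a product with $A$ or $A^T$ is much cheaper than $A$ itself, and where a new subproblem can be solved by repeated hot-starts of an older one [12].

As the stored Jacobian ages, however, the number of hot-starts grows. One must decide when to repair it and in which directions, without seeing the current Jacobian or knowing the later ones. We show that these decisions can be made nearly as well as with complete foresight.

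**The model.** Problem (QP) is a case of

$$\text{(SP)}\qquad \min_d\max_y\ f(d)+y^TAd-h(y),$$

with $f$ and $h$ closed, proper, and convex. Indeed, take $f(d)=g^Td+\frac12d^THd$, and let $h(y)=-c^Ty$ on $Y=[-1,1]^{\mathcal E}\times[0,1]^{\mathcal I}$ and $+\infty$ elsewhere. The form (SP) also allows hard constraints. It allows Gauss–Newton Hessians too, whose factors become further rows of $A$. For $z=(d,y)$ define

$$S(A)z:=(A^Ty,-Ad),\qquad F^A(z):=\big(\partial f(d)\times\partial h(y)\big)+S(A)z .$$

The solution set of (SP) is $Z:=\{z:0\in F^A(z)\}$. We always assume that $Z\neq\emptyset$.

A *request* consists of such a problem, a starting point $z_0$, and an accuracy $w>0$. An *answer* is a point $z$ with

$$\operatorname{dist}(0,F^A(z))\le \operatorname{dist}(z_0,Z)/w. \tag{1.1}$$

For example, suppose that $\operatorname{dist}(z_0,Z)$ is at most $C$ times the initial residual. Then $w=2C$ halves that residual, however small it is.

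Requests $t=1,\dots,T$ arrive one at a time, with matrices $A_t$ and accuracies $w_t$. An initial matrix $A_0$, possibly zero, is known. The functions $f$ and $h$ are explicit and may change with $t$, but $A_t$ is available only through products with $A_t$ and $A_t^T$. We count these products and assume exact arithmetic.

A *schedule* is any sequence of matrices $B=(B_1,\dots,B_T)$, with $B_0:=A_0$. Put

$$R(B):=\sum_t\operatorname{rank}(B_t-B_{t-1}),\qquad W(B):=\sum_tw_t\|A_t-B_t\|,$$

$$\mathrm{OPT}:=\inf_B\ \{T+R(B)+W(B)\}. \tag{1.2}$$

Thus a full Jacobian evaluation is charged at most $\nu:=\min\{m,n\}$, and a rank-one update is charged one. The quantity $1+w_t\|A_t-B_t\|$ is, in the worst case, the order of the number of products needed to answer request $t$ using $B_t$ (Lemma 3.1 and Theorem 4.3). Frozen Jacobians, periodic or adaptive reevaluation, and low-rank updating rules all generate schedules. The infimum in (1.2) may also exploit the whole future.

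**Results.** We prove the following.

1. With one stored matrix and a tolerance $\lambda\ge25\eta$, our method makes at most $R(B)/(1-10\eta/\lambda)$ rank-one updates, for every schedule with $\max_t\|A_t-B_t\|\le\eta$ (Theorem 3.4). The bound does not depend on the dimensions or on the size of the changes.
2. If $w_t$ is constant, a multilevel version uses $O(\log\nu/\log\log\nu)\cdot\mathrm{OPT}$ products. If $w_t$ varies within a known range, $\nu$ is replaced by $\nu\, w_{\max}/w_{\min}$ (Theorem 3.5).
3. No randomized method that always answers correctly has a smaller order of ratio (Theorem 4.4). The hard requests have $w_t=1$ and contain explicit linear constraints.
4. Given $\sum_tw_t$ and a bound $\Delta$ on the total nuclear-norm variation of $A_t$, it suffices to use $O(T+(\Delta\sum_tw_t)^{1/2})$ products. The square-root term is of optimal order (Corollary 3.6 and Theorem 4.3).

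**Earlier work.** Outdated and low-rank-updated Jacobians are standard in real-time SQO [1, 8], and [12] gives local convergence results for repeated hot-starts. Square-root trade-offs from periodic reevaluation are known for lazy Hessians [9].

The closest works known to us are those of Jiang and Mokhtari [10] and of Karmarkar, O'Carroll, and Sidford [13]. Both correct a stored matrix when an extragradient-type step fails a test, and we borrow this design. They charge the corrections to a norm of the matrix error, and [11] treats moving Hessians through a norm path length. Such bounds grow with the size of the changes, so they do not give a comparison with (1.2).

Our update is a Broyden [3] or adjoint Broyden [15] update preceded by one power step. The main new fact is Lemma 3.3: this update removes almost a full unit of a smoothed rank, measured from *every* matrix close to $A$. Our inner iteration is the anchored extragradient method of [14], in the composite form of [4].

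The style of comparison comes from paging [17] and online tracking [18]. Randomized lower bounds for a single linear system appear in [2, 6, 16]. Lemma 4.1 gives one for a sequence of systems sharing an unknown matrix, where information can be carried forward. We know of no earlier competitive guarantee for Jacobian updating.

Section 2 states the algorithms, section 3 analyzes them, section 4 proves the lower bounds, and section 5 concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, continued by zeros. We set $[s]^\pm=\max\{\pm s,0\}$ and omit $t$ when discussing one request.

## 2. Algorithm descriptions

We give two algorithms. The first uses a fixed tolerance for Jacobian errors. The second calls the first at several tolerances.

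### 2.1. An algorithm with a fixed tolerance

Algorithm A stores a matrix $X$, which equals $A_0$ initially and is retained between requests. Throughout, $E:=A-X$. One product with $E$ or $E^T$ costs one product with $A$ or $A^T$.

**Algorithm A** (tolerance $\lambda>0$).

1. Set $k\leftarrow0$ and $\xi_0\leftarrow0$.
2. Set $a\leftarrow\dfrac{kz_k+z_0}{k+1}$ and $p\leftarrow a-\dfrac{k\,\xi_k}{(k+1)\lambda}$.
3. Compute the solution $z$ of
$$0\in F^X(z)+S(E)p+\lambda(z-a). \tag{2.1}$$
4. If
$$\|S(E)(z-p)\|\le\lambda\|z-p\|, \tag{2.2}$$
accept the trial: set $z_{k+1}\leftarrow z$, $\xi_{k+1}\leftarrow\lambda(a-z)+S(E)(z-p)$, and $k\leftarrow k+1$. Otherwise, perform the Update below.
5. If $k=\lceil2\lambda w\rceil$, return $z_k$. Otherwise, go to step 2.

**Update.** Write $z-p=(q',q'')\in\mathbb R^n\times\mathbb R^m$. Since (2.2) fails, at least one of the following cases applies. Use the first that does.

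- (a) If $\|E^Tq''\|>\lambda\|q''\|$, set $u\leftarrow EE^Tq''/\|EE^Tq''\|$ and $X\leftarrow X+uu^TE$.
- (b) If $\|Eq'\|>\lambda\|q'\|$, set $u\leftarrow E^TEq'/\|E^TEq'\|$ and $X\leftarrow X+Euu^T$.

A trial needs $S(E)p$ and $S(E)z$, which cost four products. An update costs two more.

For (QP), inclusion (2.1) is the optimality system of a stabilized convex QP with Hessian $H+\lambda I$ and Jacobian $X$. Within a request, only its vectors change between updates, so it can be hot-started.

The choice of direction matters. Suppose that $E$ has rank one and that all its columns have norm above $\lambda$. Then every coordinate vector exposes an error. Broyden updates along these vectors repair one column at a time, whereas the Update removes $E$ at once.

### 2.2. An algorithm with several tolerances

A small tolerance wastes updates on errors that soon change, while a large one requires many steps. Algorithm B balances the two costs. Fix $K\ge2$. For each integer $j$, *level* $j$ has tolerance $\lambda_j:=K^j$ and its own stored matrix $X_j$, which equals $A_0$ until first used.

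**Algorithm B.**

1. Let $j$ be the largest integer with $\lambda_jw\le1$.
2. If $\lambda_jw>\nu$, recover $A$ with $\nu$ products, solve (SP), and return the solution.
3. Run Algorithm A from $z_0$ with $(\lambda_j,X_j)$, interrupting it if it makes $\lceil\lambda_{j+1}w\rceil$ updates. Keep all changes to $X_j$.
4. If Algorithm A returned a point, return it. Otherwise, set $j\leftarrow j+1$ and go to step 2.

## 3. Convergence analysis

The bounds in this section hold for each individual sequence of requests. Later requests may therefore depend on earlier answers, as they do in SQO.

### 3.1. Well-posedness

We first show that changing $X$ does not undo the progress of accepted steps.

**Lemma 3.1.** *Inclusion (2.1) has a unique solution. For $k\ge1$, Algorithm A yields $\xi_k\in F^A(z_k)$ and*

$$\|\xi_k\|\le2\lambda\operatorname{dist}(z_0,Z)/k .$$

*Proof.* The operator $F^X$ is the sum of a convex subdifferential and a skew-symmetric linear map. It is therefore maximal monotone, which gives the first claim. The inclusion $\xi_k\in F^A(z_k)$ follows from (2.1) and $F^A=F^X+S(E)$.

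Following [4, 14], define

$$G_k:=k\xi_k/\lambda,\qquad V_k:=\tfrac12\|G_k\|^2+\langle G_k,z_k-z_0\rangle .$$

For the accepted trial producing $z_{k+1}$, put $s:=(k+1)(a-z_{k+1})$. Then

$$k(z_{k+1}-z_k)=z_0-z_{k+1}-s,\qquad (k+1)(z_{k+1}-z_k)=z_0-z_k-s .$$

We have $k(k+1)\langle\xi_{k+1}-\xi_k,z_{k+1}-z_k\rangle\ge0$, trivially for $k=0$ and by monotonicity of $F^A$ otherwise. Substituting the two identities gives

$$\langle G_{k+1},z_{k+1}-z_0\rangle-\langle G_k,z_k-z_0\rangle\le-\langle G_{k+1}-G_k,s\rangle .$$

Hence

$$V_{k+1}-V_k\le\tfrac12\|G_{k+1}-s\|^2-\tfrac12\|G_k-s\|^2 .$$

Here $G_{k+1}-s=(k+1)S(E)(z_{k+1}-p)/\lambda$ and $G_k-s=(k+1)(z_{k+1}-p)$. By (2.2), $V_{k+1}\le V_k$, and so $V_k\le V_0=0$.

For $z_*\in Z$, monotonicity gives $\langle G_k,z_k-z_*\rangle\ge0$. Thus $\frac12\|G_k\|^2\le\langle G_k,z_0-z_*\rangle$, which implies $\|G_k\|\le2\|z_0-z_*\|$. ∎

To count updates, we use the smoothed rank known in ridge regression as the effective dimension:

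$$\Phi_\tau(D):=\sum_i\frac{\sigma_i(D)^2}{\sigma_i(D)^2+\tau^2},\qquad\tau>0 .$$

**Lemma 3.2.** *For matrices $D$ and $D'$ of the same size, $\Phi_\tau(D')\le\Phi_\tau(D)+\operatorname{rank}(D'-D)$.*

*Proof.* If the rank is $r$, Weyl's inequality gives $\sigma_{i+r}(D')\le\sigma_i(D)$ for all $i$. Each of the first $r$ terms of $\Phi_\tau(D')$ is at most one. ∎

Thus no rank-one update can lower $\Phi_\tau$ by more than one. The next lemma shows that ours nearly attains this limit.

**Lemma 3.3.** *Let $0<\eta\le\lambda/25$ and $\tau=\sqrt{\lambda\eta}$. If the Update changes $X$ to $X^+$, then every matrix $B$ with $\|A-B\|\le\eta$ satisfies*

$$\Phi_\tau(B-X^+)\le\Phi_\tau(B-X)-(1-10\eta/\lambda).$$

*Proof.* Case (b) is the transpose of case (a), so we treat (a). Divide all matrices and tolerances by $\tau$. Then $\tau=1$, $\lambda=1/\eta$, and $\eta\le1/5$, and the required decrease is $1-10\eta^2$. Write $\Phi=\Phi_1$.

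Put $D:=B-X$ and $N:=A-B$, so that $E=D+N$ and $\|N\|\le\eta$. Define

$$G:=(I+DD^T)^{-1},\qquad \tilde G:=(I+D^TD)^{-1}.$$

Both matrices lie between $0$ and $I$. The singular value decomposition of $D$ gives

$$\begin{aligned}D^TGD&=I-\tilde G,& D^TG^2D&=\tilde G-\tilde G^2,\\ D\tilde GD^T&=I-G,& D\tilde G^2D^T&=G-G^2.\end{aligned} \tag{3.1}$$

*Step 1: locating $u$.* Let $q:=q''/\|q''\|$ and $v:=E^Tq/\|E^Tq\|$, so that $u=Ev/\|Ev\|$. Since $\|E^Tq\|>1/\eta$, (3.1) yields

$$\|\tilde G^{1/2}v\|\le\eta\big(\|\tilde G^{1/2}D^Tq\|+\|N^Tq\|\big)\le\eta(1+\eta)\le0.24 .$$

Using (3.1) twice more,

$$\|G^{1/2}Ev\|\ge(1-v^T\tilde Gv)^{1/2}-\eta\ge0.77,\qquad \|GEv\|\le\|\tilde G^{1/2}v\|+\eta\le2.2\,\eta .$$

Consequently,

$$\frac{u^TG^2u}{u^TGu}\le9\eta^2. \tag{3.2}$$

*Step 2: projecting out $u$.* Let $C:=(I-uu^T)D$. Then $C^TC=D^TD-D^Tuu^TD$. We apply the Sherman–Morrison formula to $\Phi(C)=n-\operatorname{tr}(I+C^TC)^{-1}$ and use (3.1):

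$$\Phi(C)=\Phi(D)-\frac{u^TD\tilde G^2D^Tu}{1-u^TD\tilde GD^Tu}=\Phi(D)-1+\frac{u^TG^2u}{u^TGu}. \tag{3.3}$$

*Step 3: the contribution of $N$.* The new difference is $D^+:=B-X^+=C-uu^TN$. Since $u^TC=0$, we have $(D^+)^TD^+=C^TC+xx^T$ with $x=N^Tu$. The Sherman–Morrison formula gives

$$\Phi(D^+)\le\Phi(C)+\|(I+C^TC)^{-1}x\|^2\le\Phi(C)+\eta^2 .$$

Combining this with (3.2) and (3.3) proves the lemma. ∎

**Theorem 3.4.** *Algorithm A answers every request after finitely many trials. Moreover, let $0<\eta\le\lambda/25$, put $\delta:=1-10\eta/\lambda$, and let $B$ be any schedule with $\|A_t-B_t\|\le\eta$ for all $t$.*

(a) *The algorithm makes at most $R(B)/\delta$ updates and uses at most*

$$4\sum_t\lceil2\lambda w_t\rceil+10R(B)$$

*products.*

(b) *Suppose that memory is limited by resetting $X$ to $A_0$ after every $M$th update. If $\operatorname{rank}(B_t-A_0)\le M'<\delta M$ for all $t$, then at most $R(B)/(\delta-M'/M)$ updates are made.*

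*Proof.* Consider the nonnegative potential $\Phi_\tau(B_t-X)$ with $\tau=\sqrt{\lambda\eta}$. It is zero at $t=0$. By Lemma 3.2, the changes of $B_t$ raise it by at most $R(B)$ in total. By Lemma 3.3, every update lowers it by at least $\delta\ge3/5$. Hence the number $U$ of updates made up to any moment satisfies $\delta U\le R(B)$.

The choice $B_t=A_t$ proves finite termination, and Lemma 3.1 gives (1.1). An accepted trial costs four products, and a rejected trial with its update costs six. This proves (a).

In (b) there are at most $U/M$ resets. Each leaves the potential at most $M'$, so $\delta U\le R(B)+M'U/M$. ∎

As $\eta/\lambda\to0$, the ratio in (b) tends to $M/(M-M')$. This is a matrix analogue of the paging bound in [17].

### 3.2. Global product bounds

We now remove all restrictions on the schedule.

**Theorem 3.5.** *Let $\Lambda\ge\max\{16,\ \nu\max_tw_t/\min_tw_t\}$. Algorithm B answers every request. For every schedule $B$, it uses at most*

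$$8T+24(2+\log_K\Lambda)\,R(B)+4000\,K\,W(B) \tag{3.4}$$

*products. In particular, with $K=\lceil\ln\Lambda/\ln\ln\Lambda\rceil$ it uses*

$$O\!\left(\frac{\log\Lambda}{\log\log\Lambda}\right)\cdot\mathrm{OPT}$$

*products, where the implied constant is absolute.*

*Proof.* Each run in step 3 is finite, and step 2 limits the number of runs. Lemma 3.1 shows that the output is an answer.

Let $U$ be the total number of updates. The first level visited in a request has at most two accepted trials. Any later level $j$ is reached only after $\lceil\lambda_jw\rceil$ updates at level $j-1$. Its accepted trials, or the recovery of $A$, cost at most $8\lceil\lambda_jw\rceil$ products. Adding six products per rejected trial, we obtain

$$\text{number of products}\le8T+14U. \tag{3.5}$$

Every level at which Algorithm A is run satisfies

$$1/(K\max_tw_t)<\lambda_j\le\nu/\min_tw_t .$$

The number $J$ of such levels is therefore at most $2+\log_K\Lambda$.

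Let $\eta_t:=\|A_t-B_t\|$. Call an update at level $j$ during request $t$ *reliable* if $\lambda_j\ge25\eta_t$. Let $U^+$ count the reliable updates and $U^-$ the others. Every level visited in request $t$ has $\lambda_{j+1}w_t>1$, so it makes at most $2K\lambda_jw_t$ updates. Summing over the levels with $\lambda_j<25\eta_t$, and then over $t$, gives

$$U^-\le100\,K\,W(B).$$

Now consider the potential $\sum_j\Phi_{\lambda_j/5}(B_t-X_j)$, summed over the $J$ levels. It is nonnegative and initially zero. By Lemma 3.2, the schedule raises it by at most $JR(B)$ in total, and each unreliable update raises it by at most one. By Lemma 3.3 with $\eta=\lambda_j/25$, each reliable update lowers it by at least $3/5$. Thus $\frac35U^+\le JR(B)+U^-$, and

$$U\le\tfrac53JR(B)+\tfrac{800}3KW(B).$$

Together with (3.5), this proves (3.4). For the stated choice of $K$ we have $K\ge\sqrt{\ln\Lambda}$, and hence $\log_K\Lambda\le2K$. ∎

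Particular schedules give explicit bounds.

**Corollary 3.6.** *Let $\Delta>0$ be an upper bound on $\sum_t\|A_t-A_{t-1}\|_*$, and let $\bar w:=\sum_tw_t$. With $\lambda=5\sqrt{\Delta/\bar w}$, Algorithm A uses at most $4T+90\sqrt{\Delta\bar w}$ products.*

*Proof.* Let $\eta=\lambda/25$. Obtain $B_t$ from $B_{t-1}$ by adding those terms of the singular value decomposition of $A_t-B_{t-1}$ whose singular values exceed $\eta$. Then $\|A_t-B_t\|\le\eta$ and

$$\|A_t-B_t\|_*\le\|A_{t-1}-B_{t-1}\|_*+\|A_t-A_{t-1}\|_*-\eta\operatorname{rank}(B_t-B_{t-1}).$$

Summing gives $R(B)\le\Delta/\eta$. Theorem 3.4(a) now bounds the number of products by $4T+8\lambda\bar w+250\Delta/\lambda$. ∎

**Corollary 3.7.** *For a single request, Algorithm B with $K=2$ uses*

$$O\Big(1+\min_{r\ge0}\{r+w\,\sigma_{r+1}(A-A_0)\}\Big)$$

*products.*

*Proof.* Fix $r$, and let $B_1-A_0$ be a best rank-$r$ approximation of $A-A_0$. Consider a level with $\lambda_j\ge25\sigma_{r+1}(A-A_0)$ and $\lambda_jw\ge r$. By Theorem 3.4(a), it makes at most $5r/3<\lceil2\lambda_jw\rceil$ updates, so it is not interrupted. The last level visited therefore has

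$$\lambda_jw\le\max\{1,\ 2r,\ 50w\,\sigma_{r+1}(A-A_0)\}.$$

Each visited level costs $O(\lambda_jw)$ products, and these bounds form a geometric series. ∎

We close the section by returning to [5]. For (QP), the residual $\rho(d,y)$ used there consists of the vector $g+Hd+A^Ty$ and the numbers

$$\min\{[s_i]^+,1-y_i\},\qquad\min\{[s_i]^-,y_i-l_i\},$$

where $s=c+Ad$ and $l_i\in\{-1,0\}$ is the lower bound on $y_i$.

**Proposition 3.8.** *Let $H\succ0$, let $d_*$ solve (QP), and fix $z_0$. Any answers $(d_w,y_w)$ at accuracies $w$ satisfy $y_w\in Y$ and*

$$\|\rho(d_w,y_w)\|\le\operatorname{dist}(z_0,Z)/w .$$

*Moreover, the following hold as $w\to\infty$.*

(a) *If $d_*=0$, then $\rho(0,y_w)\to0$ and $d_w^THd_w\to0$.*

(b) *If $d_*\ne0$, then the objective of (QP) is eventually smaller at $d_w$ than at $0$.*

*Proof.* Let $\xi$ be the element of least norm in $F^A(d_w,y_w)$. Its existence implies $y_w\in Y$. Its first block is the first block of $\rho$, and its second is $v-s$ with $v$ normal to $Y$ at $y_w$.

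If $s_i>0$, then either $(y_w)_i=1$ and both entries of $\rho$ for index $i$ vanish, or $v_i\le0$ and $|v_i-s_i|\ge s_i$. The case $s_i<0$ is symmetric. Hence $\|\rho\|\le\|\xi\|$.

Monotonicity of the normal cone gives

$$(d_w-d_*)^TH(d_w-d_*)\le\|\xi\|\,(\|d_w-d_*\|+\operatorname{diam}Y),$$

so $d_w\to d_*$. Part (a) follows because $\rho$ is Lipschitz in $d$, uniformly in $y$. Part (b) follows because $d_*$ is the unique minimizer. ∎

The case $d_*=0$ occurs exactly when the outer iterate is stationary for the penalty function. The proposition therefore supplies what Assumptions 3.2 and 3.3 of [5] ask of a QP solver: one doubles $w$ until the required termination test holds. If the Hessian approximations satisfy $H\succeq2\theta I$, with $\theta$ the curvature constant of [5], then the global convergence result [5, Theorem 3.29] applies under its boundedness and Lipschitz assumptions. Theorems 3.4 and 3.5 bound the products spent on all requests issued up to any point of that run.

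## 4. Lower bounds

Call a method *admissible* if it is online, possibly randomized, and correct with probability one. Its memory and its computation are unrestricted. In this section $N$ is a dimension.

We begin with a sequence of shifted linear systems. As in [2], the proof conditions on the part of a random matrix that has been revealed. A fresh random phase in each system keeps earlier products from being useful. The averaging identity behind this is a discrete form of the time-delay sum rule of scattering theory.

**Lemma 4.1.** *There is an absolute constant $c_0>0$ with the following property. Let $\kappa\ge10$, $N\ge\kappa^4$, and $\alpha:=(1-1/\kappa)^{1/2}$. Let $Q$ be a Haar-distributed $N\times N$ unitary matrix. For $i=1,\dots,\lceil N/\kappa\rceil$, let $\zeta_i$ be uniform on the circle $|\zeta|=\alpha$ and let $b_i$ be a uniform unit vector in $\mathbb C^N$, all independently.*

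*Suppose that an admissible method receives the pairs $(\zeta_i,b_i)$ in turn and returns $\hat x_i$ with*

$$\|\hat x_i-x_i\|\le\tfrac12\|x_i\|,\qquad x_i:=(I-\zeta_iQ)^{-1}b_i .$$

*Then it uses at least $c_0N$ products with $Q$ and $Q^*$ in expectation.*

*Proof.* Let $c_1:=1/2510$ and $c_0:=c_1/16$, and suppose that the expectation is below $c_0N$. Then some system receives fewer than $c_0\kappa$ products in expectation. Fix that system, drop its index, and put $q:=\lfloor c_1\kappa\rfloor$.

*Step 1: the conditional mean.* At any time the method knows $Q$ on a subspace $\mathcal V$. Let $Q_{\mathcal V}$ equal $Q$ on $\mathcal V$ and zero on $\mathcal V^\perp$. By invariance of Haar measure and induction on the products, $Q-Q_{\mathcal V}$ is conditionally a uniform isometry from $\mathcal V^\perp$ onto $(Q\mathcal V)^\perp$.

An informative product adds a term $uv^*$ to $Q_{\mathcal V}$, with unit vectors $v\in\mathcal V^\perp$ and $u\in(Q\mathcal V)^\perp$. For a product with $Q$, the method chooses $v$ and $u$ is uniform. For a product with $Q^*$, the roles are reversed.

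Put $L:=(I-\zeta Q_{\mathcal V})^{-1}$, so that $\|L\|\le1/(1-\alpha)\le2\kappa$. The conditional law of $Q-Q_{\mathcal V}$ is invariant under multiplication by scalars $\beta$ with $|\beta|=1$. Also, $(I-\zeta Q_{\mathcal V}-\zeta\beta(Q-Q_{\mathcal V}))^{-1}$ is holomorphic in $\beta$ near the closed unit disc. By the mean value property, the conditional mean of $x$ is $Lb$.

Let $\bar x_k$ be this mean after $k$ products for the chosen system, held constant once the method has answered. Then $(\bar x_k)$ is a martingale. Taking squared norms in $\bar x_k-b=\zeta Q_{\mathcal V}\bar x_k$ gives

$$\Psi_k:=2\operatorname{Re}\langle b,\bar x_k\rangle-1=\kappa^{-1}\|\bar x_k\|^2+\alpha^2\operatorname{dist}(\bar x_k,\mathcal V)^2. \tag{4.1}$$

The average of $x$ over $\zeta$ is $b$, so $\mathbb E\Psi_k=1$.

*Step 2: information from earlier systems.* Let $P:=I-Q_{\mathcal V}Q_{\mathcal V}^*$ be the projector onto $(Q\mathcal V)^\perp$, and put $\Gamma:=\|LP\|_F^2$. A subscript $0$ denotes values when the chosen system arrives. The matrix $Q_0:=Q_{\mathcal V_0}$ is independent of $(\zeta,b)$. Expanding $L_0$ in powers of $\zeta$ and averaging over $(\zeta,b)$ gives

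$$\mathbb E[\Gamma_0\mid Q_0]=\sum_{j\ge0}\alpha^{2j}\big(\|Q_0^j\|_F^2-\|Q_0^{j+1}\|_F^2\big)\le N,$$

$$\mathbb E[\|\bar x_0\|^2\mid Q_0]=\frac1N\sum_{j\ge0}\alpha^{2j}\|Q_0^j\|_F^2\le1+\frac{\kappa\dim\mathcal V_0}N. \tag{4.2}$$

Let $\mathcal G$ be the event that $\dim\mathcal V_0\le c_1N$ and $\Gamma_0\le16N$. Markov's inequality gives $\Pr(\mathcal G)\ge7/8$.

During the next $q$ products, $LP-L_0P_0$ has rank at most $2q$ and norm at most $4\kappa$. On $\mathcal G$, throughout these products, we therefore have

$$\Gamma\le32N+64\kappa^2q\le38.4N,\qquad\dim\mathcal V^\perp\ge N/2 .$$

*Step 3: the effect of one product.* Let $L'$ be the value of $L$ after adding $uv^*$. The identity $L'-L=\zeta L'uv^*L$ gives

$$\bar x_{k+1}-\bar x_k=\zeta(v^*\bar x_k)L'u,\qquad\|L'u\|\le\|Lu\|+2\kappa|v^*Lu| .$$

We work on $\mathcal G$ and condition on the history. For a product with $Q$, averaging over $u$ yields

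$$\mathbb E\|L'u\|^2\le\frac{2\Gamma+32\kappa^4}{N/2}\le218 .$$

By (4.1), the squared increment then has conditional mean at most $218\Psi_k$. For a product with $Q^*$, averaging over $v$ bounds this mean by $(2\kappa)^4/(N/2)\le32$.

Martingale increments are orthogonal, and $\Psi_k\ge0$ has mean one. With (4.2), this gives

$$\mathbb E[\mathbf 1_{\mathcal G}\|\bar x_q\|^2]\le1+c_1\kappa+250q\le\kappa/5. \tag{4.3}$$

*Step 4: the size of the solution.* For $j\ge1$, it is known that $\mathbb E|\operatorname{tr}Q^j|^2=\min\{j,N\}$ [7]. Hence

$$\mathbb E|\langle b,Q^jb\rangle|^2=\frac{\mathbb E|\operatorname{tr}Q^j|^2+N}{N(N+1)}\le\frac2N .$$

Averaging over $\zeta$ gives $\mathbb E|\langle b,x\rangle-1|^2\le2\kappa/N$. Identity (4.1) with $\mathcal V=\mathbb C^N$ reads $\|x\|^2=\kappa(2\operatorname{Re}\langle b,x\rangle-1)$. Therefore

$$\Pr(\|x\|^2<\kappa/2)\le32\kappa/N\le1/16 .$$

By Markov's inequality, the method answers within $q$ products with probability at least $15/16$. Let $e:=\hat x/\|\hat x\|$ if it does so and $\mathcal G$ holds, and let $e:=0$ otherwise. Whenever $e\ne0$, correctness gives $\operatorname{Re}\langle e,x\rangle\ge\frac{\sqrt3}2\|x\|$. With probability at least $3/4$, both $e\ne0$ and $\|x\|^2\ge\kappa/2$. Since $e$ is determined by the history defining $\bar x_q$, (4.3) implies

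$$\sqrt{27\kappa/128}\le\mathbb E\operatorname{Re}\langle e,x\rangle=\mathbb E\operatorname{Re}\langle e,\bar x_q\rangle\le\sqrt{\kappa/5}.$$

This is a contradiction, since $27/128>1/5$. ∎

Next we express these systems as requests. Identify $\mathbb C^N$ with $\mathbb R^{2N}$, and take $m=2N$ and $n=4N$. Let $C$ be an $N\times N$ matrix, and let $\omega\ge\|C\|+7\kappa$. A *block* with parameters $(\kappa,C,\omega)$ uses a fresh draw of the random data in Lemma 4.1. For each pair $(\zeta,b)$, it issues the request

$$A=[\,C+6\kappa Q\quad\omega I\,],\qquad h(y)=-\operatorname{Re}\langle6\kappa\zeta^{-1}b,y\rangle,\qquad z_0=0,\qquad w=1,$$

where $f$ is the indicator function of the subspace

$$\{(d',d''):\ \omega d''=-(C+6\kappa\zeta^{-1}I)d'\}.$$

This is a QP with a zero objective and only equality constraints, some of them explicit.

**Lemma 4.2.** *If $\kappa\ge10$ and $N\ge\kappa^4$, every admissible method uses at least $c_0N$ products on a block in expectation. This holds even if it is given $C$ and all data of earlier blocks.*

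*Proof.* The additional information is independent of the fresh draw. A product with $A$ or $A^T$ can be simulated by one product with $Q$ or $Q^*$.

On the domain of $f$, the second block of $F^A$ equals $6\kappa\zeta^{-1}(I-\zeta Q)(d'-x)$, and $\|d''\|\le\|d'\|$. Taking $d'=x$ and $y=0$ gives a solution, so $\operatorname{dist}(0,Z)\le\sqrt2\|x\|$. Since $\|(I-\zeta Q)^{-1}\|\le2\kappa$, every answer satisfies

$$\|d'-x\|\le\tfrac{\sqrt2}3\|x\|\le\tfrac12\|x\| .$$

Lemma 4.1 now applies. ∎

A single block shows that the orders of both charges in (1.2), and of the square-root term in Corollary 3.6, cannot be reduced.

**Theorem 4.3.** *For $\kappa\ge10$ and $N\ge\kappa^4$, there is a random sequence of $T\le2N/\kappa$ requests on which every admissible method uses at least $c_0N$ products in expectation, and for which:*

(a) *the schedule $B_t=A_t$ has $R(B)=2N$ and $W(B)=0$;*

(b) *the schedule $B_t=A_0$ has $R(B)=0$ and $W(B)\le12N$;*

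(c) *$\big(\sum_t\|A_t-A_{t-1}\|_*\cdot\sum_tw_t\big)^{1/2}\le5N$.*

*Proof.* Use one block with parameters $(\kappa,0,7\kappa)$ and $A_0=[\,0\ \ 7\kappa I\,]$. The real matrix $A_1-A_0$ has $2N$ singular values, all equal to $6\kappa$, and $A_t=A_1$ for $t\ge1$. This gives (a)–(c), and Lemma 4.2 gives the lower bound. ∎

Finally, we reveal one matrix at successively finer scales. A schedule with foresight pays for it once, while an online method pays at every scale.

**Theorem 4.4.** *There is an absolute constant $c>0$ such that, for all sufficiently large $N$, the following holds with $m=\nu=2N$ and $n=4N$. There is a random sequence of requests with $w_t=1$, drawn independently of the method, for which $\mathrm{OPT}\le18N$ always, while every admissible method uses at least*

$$c\,N\,\frac{\log\nu}{\log\log\nu}$$

*products in expectation. The requests are equality-constrained QPs in which some of the constraints are explicit.*

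*Proof.* Let $K$ be the largest integer with $K^{4K}\le N$. For large $N$, we have $K\ge10$ and $K=\Theta(\log\nu/\log\log\nu)$. For $\ell=1,\dots,K$, put

$$\kappa_\ell:=K^{K+1-\ell},\qquad C_\ell:=\sum_{i\le\ell}6\kappa_iQ_i,$$

where the $Q_i$ are independent Haar unitaries. Let $C_0:=0$, $\omega:=14\kappa_1$, and $A_0:=0$.

Issue $K$ blocks, the $\ell$th with parameters $(\kappa_\ell,C_{\ell-1},\omega)$ and unitary $Q_\ell$. This is permitted because $\|C_{\ell-1}\|\le7\kappa_1$. By Lemma 4.2, the expected number of products is at least $c_0KN$.

Now take the constant schedule $B_t=[\,C_K\ \ \omega I\,]$, which has $R(B)\le2N$. Block $\ell$ contains at most $2N/\kappa_\ell\le2N/K$ requests. In each of them,

$$\|A_t-B_t\|\le\sum_{i>\ell}6\kappa_i\le7\kappa_\ell/K .$$

Thus $T\le2N$ and $W(B)\le14N$, so $\mathrm{OPT}\le18N$. ∎

## 5. Conclusion

For convex subproblems, the residuals of hot-started solves contain enough information to decide when and how to repair a stored Jacobian. With a constant factor of slack in the tolerance, rank-one updates keep pace with every schedule, including those that know the future. When the tolerance must also be chosen and the accuracy is fixed, the best possible ratio to the benchmark (1.2) is $\Theta(\log\nu/\log\log\nu)$. With uniformly positive definite Hessian approximations, both algorithms can serve as the QP solver in the inexact SQO method of [5].

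The guarantees have limits. They are amortized, so an individual request may be expensive. They compare methods on the same sequence of subproblems, and they charge a schedule the worst-case cost of its errors. They bound the number of stored-matrix solves, but not the work inside those solves. We have not optimized the constants or performed numerical experiments.
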